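# Convex Guarantees without Convexity for Stochastic Bundle Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Polyak and bundle methods train interpolating networks with a constant learning rate, but their guarantees assume convexity or a growth condition. We prove that neither is needed near an interpolating solution. For locally Lipschitz subanalytic losses, which include ReLU networks with hinge or squared loss, the basic inequality of the convex analysis holds up to a factor that tends to one at the solution. This is true for every learning rate and every order of the samples, however singular the solution set. The result covers the Polyak method ALI-G on all such losses, and the bundle method BORAT, with any bundle size, on smooth ones. On non-smooth losses a third piece can make BORAT diverge from an isolated solution at every learning rate, and one scalar test restores the guarantee. The proof rests on a logarithmic Euler identity, which holds for any finite family of subanalytic functions along a single gradient field.

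## 1 Introduction

A network that can fit its training data gives the optimiser useful information: the minimum of every loss is zero. ALI-G (Berrada et al., 2020) uses this to choose its step size. BORAT (Paren et al., 2022) also combines several linearisations of the loss into a bundle. Both train deep networks without a learning-rate schedule.

Their convex analysis rests on one inequality. If all losses vanish at $w_\star$, and $\Delta_t$ is the value of the proximal problem solved at step $t$, then
$$\|w_T-w_\star\|^2+2\sum_{t<T}\Delta_t\le\|w_0-w_\star\|^2. \tag{1}$$
This holds for every learning rate, and all the convex rates follow from it. For non-convex losses, Paren et al. require smoothness, a restricted secant inequality, a small learning rate, and the same mini-batch throughout the bundle. They also show that ALI-G can oscillate, and argue that larger bundles should be more robust.

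Networks do not satisfy these assumptions even locally. Their solution sets can be curved and singular, and linearisations taken arbitrarily close to a solution can cut it off. We show that (1) nevertheless survives.

**Contributions**

- We prove (1), up to a factor $1+o(1)$, near every interpolating solution of a subanalytic problem. The iterates converge, and the convex rates hold with asymptotically the same constants (Theorem 1, Corollary 1).
- We determine the effect of extra pieces on local stability. They are safe if they are taken at the current iterate, if the losses are smooth, or if a scalar test is passed. Otherwise three pieces can diverge at every learning rate (Theorem 2).
- We deduce a global convergence theorem for ALI-G with an automatically damped learning rate (Theorem 3).
- We prove the geometric identity behind these results (Theorem 4).

## 2 Preliminaries

**Loss Function.** Let $\mathcal Z$ be a finite set of samples or mini-batches, with losses $\ell_z:\mathbb R^d\to[0,\infty)$ and mean $f$. We call a set or function *tame* if it is globally subanalytic. We assume that each $\ell_z$ is locally Lipschitz and tame on every closed ball. This holds for finite compositions of real-analytic functions and maxima. It therefore covers ReLU, max-pooling, GELU, softmax and normalisation layers with a positive offset, together with the usual losses.

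**Subgradients.** We write $\partial\ell_z$ for the Clarke subdifferential. Every closed ball has a finite partition into tame $C^1$ manifolds, on each of which $\ell_z$ is $C^1$ and
$$\langle g,v\rangle=d\ell_z(w)v\qquad\text{for all }g\in\partial\ell_z(w)\text{ and all tangent }v \tag{2}$$
(Bolte et al., 2007). Theorems 1 and 4 use only (2) and local boundedness of $g$. They therefore also apply to the vectors returned by backpropagation (Bolte and Pauwels, 2021).

**Regularisation.** The weights are constrained to a closed subanalytic set $\Omega$, such as $\mathbb R^d$ or a ball. The set of points of $\Omega$ nearest to $w$ is $\Pi_\Omega(w)$.

**Interpolation.** A point $w_\star\in\Omega$ *interpolates* if $\ell_z(w_\star)=0$ for all $z$. If only $\ell_z(w_\star)\le\epsilon$ for a known $\epsilon$, as with cross-entropy, the results apply to the losses $\max\{\ell_z-\epsilon,0\}$.

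## 3 The BORAT Algorithm with a Guard

### 3.1 Primal and Dual Problems

Fix a centre $w$ and a learning rate $\eta>0$. The $n$-th *cut* linearises a loss $\ell_{z_n}$ at a point $w+u_n$. It is described by
$$f_n=\ell_{z_n}(w+u_n),\qquad g_n\in\partial\ell_{z_n}(w+u_n),\qquad b_n=f_n-\langle g_n,u_n\rangle .$$
A bundle of size $N$ consists of $N-1$ cuts and the constant zero. The step $s$ is the minimiser in
$$\Delta=\min_s\ \tfrac12\|s\|^2+\eta\max\Big\{0,\ \max_n\big(b_n+\langle g_n,s\rangle\big)\Big\}. \tag{3}$$
Let $m$ be the value of the outer maximum at $s$. The dual solution gives multipliers $\lambda_n\ge0$ with $s=-\sum_n\lambda_ng_n$ and $\sum_n\lambda_n\le\eta$, with equality if $m>0$. A cut is *active* if $\lambda_n>0$, and then $b_n+\langle g_n,s\rangle=m$. Hence
$$q:=\sum_n\lambda_nb_n=\|s\|^2+\eta m,\qquad \Delta=q-\tfrac12\|s\|^2\ge q/2. \tag{4}$$

### 3.2 Summary of Algorithm

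For a constant $M$, the *guard* is the test
$$\sum_{n:\,u_n\ne0}\lambda_n\|g_n\|\le M\sqrt\Delta . \tag{5}$$
It limits cancellation involving gradients taken away from the centre. Iteration $t$, with centre $w_t\in\Omega$ and learning rate $\eta_t$, is as follows.

1. Take one cut of a loss $\ell_{z_t}$ at $w_t$, and solve (3).
2. Repeat any finite number of times: add cuts of arbitrary losses, at $w_t$ or at the current trial point $w_t+s$, and solve (3) again. If (5) fails, discard the new cuts and restore the previous solution.
3. Choose $w_{t+1}\in\Pi_\Omega(w_t+s)$.

Omitting step 2 gives ALI-G. Adding $N-2$ cuts at successive trial points without the test gives BORAT without momentum. Mini-batches may be reused or resampled.

Let $\Delta_t$ be the final value of (3), and let $\ell_t=\ell_{z_t}(w_t)$ and $g_t$ describe the first cut. Adding cuts cannot decrease $\Delta$, and each non-zero $u_n$ is the step of a smaller bundle. Together with the explicit solution for one cut, this gives
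$$\|s\|,\ \|u_n\|\le\sqrt{2\Delta},\qquad m\le\Delta/\eta,\qquad 2\Delta_t\ge\min\{\eta_t\ell_t,\ \ell_t^2/\|g_t\|^2\}. \tag{6}$$
The last ratio is read as $+\infty$ when $g_t=0$.

### 3.3 When the Guard Is Unnecessary

**Proposition 1 (Automatic Acceptance).** *Test (5) holds if every cut is taken at the centre. It also holds if $\|g_n\|^2\le2\beta f_n$ for every cut and $M\ge1+7\eta\beta$.*

*Proof.* In the first case the sum is empty. In the second, (6) gives
$$f_n\le m+\langle g_n,u_n-s\rangle\le\Delta/\eta+2\sqrt{2\Delta}\,\|g_n\|.$$
Thus $\|g_n\|\le(\sqrt{2\beta/\eta}+4\sqrt2\,\beta)\sqrt\Delta$. Now use $\sum_n\lambda_n\le\eta$. ∎

We call the losses *$\beta$-smooth* if their gradients are $\beta$-Lipschitz near $w_\star$. Non-negativity then gives $\|\nabla\ell_z\|^2\le2\beta\ell_z$ on a smaller neighbourhood.

## 4 Justification and Analysis

The proofs are in the appendices.

**Theorem 1 (Convex Inequality without Convexity).** *Let $w_\star$ interpolate, and fix $M<\infty$ and $\gamma\in(0,1]$. There is $r>0$ such that every run with $\|w_0-w_\star\|\le r$ satisfies, for all $T$,*
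$$\|w_T-w_\star\|^2+2\sum_{t<T}\Delta_t\le(1+\gamma)\|w_0-w_\star\|^2. \tag{7}$$
*The radius does not depend on the learning rates, the bundle sizes or the order of the samples. All cuts are taken within $6\|w_0-w_\star\|$ of $w_\star$.*

*If $\inf_t\eta_t>0$, then $w_t$ converges. Every loss that is drawn infinitely often in step 1 vanishes at the limit.*

By Proposition 1, the theorem applies to unmodified ALI-G with one radius for all learning rates. The same is true of bundles of any size taken at the centre. For smooth losses it applies to unmodified BORAT for every $N$ and every constant $\eta$, with a radius that may depend on $\eta\beta$. The factor $1+\gamma$ cannot be replaced by a number below one, as $\ell(w)=|w|$ shows.

**Corollary 1 (Rates).** *Let $\eta_t=\eta$, let $w_0$ be sufficiently close to $w_\star$, and put $A=(1+\gamma)\|w_0-w_\star\|^2$.*

1. *If the subgradients near $w_\star$ have norm at most $G$, then*
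$$\frac1T\sum_{t<T}\ell_t\le G\sqrt{\frac AT}+\frac A{\eta T}.$$
2. *If the losses are $\beta$-smooth, then $\sum_{t\ge0}\ell_t\le\kappa A$, where $\kappa=\max\{2\beta,1/\eta\}$.*
3. *Suppose in addition that $f(w)\ge\frac\mu2\|w-w_\star\|^2$ near $w_\star$, and that $z_t$ is uniform and independent of the past. Then*
$$\mathbb Ef(w_T)\le\kappa A\exp\Big(-\frac{\mu T}{2(1+\gamma)\kappa}\Big).$$

Under uniform sampling $\mathbb E\ell_t=\mathbb Ef(w_t)$. These are then the three convex rates of Paren et al., with the average loss in place of the loss at the average iterate. No Łojasiewicz exponent or dimension appears in them.

The restriction to tame losses cannot simply be dropped. For $\ell(w)=|w|(2+\sin\log|w|)$ and any $\eta$, ALI-G cycles between $\pm e^{\pi-2\pi k}$ for every large integer $k$. The guard cannot be dropped either.

**Theorem 2 (A Third Piece Can Destabilise).** *There is a locally Lipschitz semialgebraic loss on $\mathbb R^2$, with an isolated zero at the origin, that has the following property. For every $\eta>0$, unguarded BORAT with $N=3$ has runs that start arbitrarily close to the origin and satisfy $\|w_{t+1}\|=\sqrt2\,\|w_t\|>0$ until they leave a fixed neighbourhood of it.*

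Far from a solution, ALI-G can cycle. Since Theorem 1 allows the learning rate to vary, we can damp it in a way that stops by itself when training succeeds. Call $w$ *stationary* if $0\in\sum_z\partial\ell_z(w)$.

**Theorem 3 (Global Convergence).** *Let $\Omega=\mathbb R^d$, and let $w_0$ and $\eta>0$ be arbitrary. Run ALI-G in epochs, each of which visits every sample once. In epoch $k$ use the rate $\eta/(1+S_k)$, where $S_k$ is the sum of $\ell_t^2$ over earlier epochs. For every bounded run, one of the following holds.*

1. *The iterates converge to an interpolating point and $\sum_t\ell_t^2<\infty$. In particular, the learning rate stays bounded away from zero.*
2. *Every cluster point is stationary and has positive loss.*

The convergence results come from the following identity. For a scalar or vector $a$, put
$$h(a)=a\log(1/\|a\|),\qquad h(0)=0 .$$

**Theorem 4 (Logarithmic Euler Identity).** *Let $K$ be a closed ball and $w_\star\in K$. There is $V\in C^1(\mathbb R^d)$ such that, uniformly in $x,s\in\mathbb R^d$, $y\in K$, $z\in\mathcal Z$ and $g\in\partial\ell_z(y)$,*
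$$\langle g,\nabla V(x)\rangle=h(\ell_z(y))+\langle g,h(x-y)\rangle+O\big(\ell_z(y)+\|g\|\|x-y\|\big), \tag{8}$$
$$V(x+s)\le V(x)+\langle\nabla V(x),s\rangle+\tfrac12\|s\|^2\big(\log(1/\|s\|)+O(1)\big), \tag{9}$$
$$\nabla V(x)=h(x-w_\star)+O(\|x-w_\star\|). \tag{10}$$

The convex proof uses $V=\frac12\|\cdot-w_\star\|^2$, which has curvature one and satisfies $\langle g,\nabla V\rangle\ge\ell_z$. At $x=y$, identity (8) reads $\langle g,\nabla V\rangle=\ell_z(\log(1/\ell_z)+O(1))$. Both properties thus reappear, multiplied by a logarithm. Non-convexity contributes only the bounded terms, which the logarithm dominates near a solution.

## 5 Related Work

**Polyak and Bundle Steps.** The convex theory is developed by Asi and Duchi (2019), Berrada et al. (2020), Loizou et al. (2021) and Gower et al. (2025). Non-convex guarantees use additional structure. Examples are quasar-convexity or the Polyak–Łojasiewicz inequality (Gower et al., 2021), strong growth (Zhang et al., 2026), and sharpness together with weak convexity or semismoothness (Davis et al., 2018; Charisopoulos and Davis, 2024). Several of these results are global or give faster rates. Theorem 1 needs none of their conditions.

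**Subgradient Methods for Tame Losses.** Davis et al. (2020) and Bolte and Pauwels (2021) prove that cluster points are stationary when the steps vanish. Lai and Song (2025) prove convergence of bounded subgradient sequences with steps of order $1/k$, and Chzhen and Schechtman (2026) obtain rates for semialgebraic functions. The last two works use Lipschitz stratifications and are the closest to ours in method. They concern small prescribed step sizes, whereas Polyak steps need be neither small nor monotone.

**Projection Methods.** With distance functions as losses and large $\eta$, ALI-G performs successive projections. For two semialgebraic sets, Drusvyatskiy et al. (2015) show that the iterates locally approach the intersection. Noll and Rondepierre (2016) prove their convergence under a regularity condition.

**Tame Geometry.** Extending tangent vector fields one stratum at a time goes back, in the Lipschitz setting, to Mostowski (1985) and Parusiński (1994). The use of preparation to bound logarithmic derivatives is also due to Parusiński. The near-additivity of $h$ is familiar from Kalton and Peck (1979). To our knowledge, Theorem 4 is new. Its vector field is a gradient, and the leading coefficients in (8) and (9) match exactly.

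## 6 Discussion

Near an interpolating solution, the convex theory of Polyak and bundle steps applies to networks as they are. The one obstruction is cancellation involving non-smooth cuts taken away from the centre, and test (5) removes it.

The main limitation is the radius in Theorem 1. The proof gives $r=e^{-C/\gamma}$, where $C$ depends on the losses, $\Omega$, $w_\star$ and $M$. We do not bound $C$, and the radius may be very small. We also do not treat momentum, infinite sample spaces or generalisation.

## Appendix A Tame Geometry

Constants $C$ and $O(\cdot)$ depend only on the fixed tame data and on $M$. We use the standard properties of tame sets (van den Dries and Miller, 1996), in particular $C^2$ cell decomposition and the inequality $\dim(\overline X\setminus X)<\dim X$.

For fixed $A\ge1$ we have
$$h(a)=a\log(1/r)+O(r)\qquad\text{if }\|a\|\le Ar, \tag{11}$$
$$h(a')-h(a)=(a'-a)\log\frac1{\max\{\delta,\|a\|\}}+O(\delta)\qquad\text{if }\|a'-a\|\le A\delta. \tag{12}$$
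The first holds because $t\log t$ is bounded on $(0,A]$. The second follows from the first if $\|a\|\le2A\delta$. Otherwise, integrate $Dh(b)=\log(1/\|b\|)I-bb^\top/\|b\|^2$ from $a$ to $a'$.

By (11), $h(a+b)=h(a)+h(b)+O(\|a\|+\|b\|)$. Also, applying $h$ to each coordinate of $a$ gives $h(a)+O(\|a\|)$.

### A.1 Euler Vectors

A *frame* on a tame set consists of a finite partition into tame $C^1$ manifolds, called strata, and finitely many tame functions that are $C^1$ on each stratum. Any finite collection of tame functions and partitions can be merged into one frame by refining the strata.

Let $v$ be tangent at $y$ to the stratum of $y$. We call $v$ *Euler* if
$$d\varphi(y)v=h(\varphi(y))+O(|\varphi(y)|)$$
for every function $\varphi$ of the frame. We call it *neutral* if $d\varphi(y)v=O(|\varphi(y)|)$ for every $\varphi$. Constants are always uniform over the vectors and points considered. The difference of two Euler vectors is neutral, and an Euler vector plus a neutral vector is Euler.

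We use the following theorem of Parusiński (1994) and Lion and Rolin (1997), in the form given by Cluckers and Miller (2011, Theorem 2.4).

**Preparation Theorem.** *Take finitely many tame functions on a tame set $S\subset\mathbb R^n\times\mathbb R$, and a finite tame partition of $S$. The partition has a finite refinement into tame cylinders of two kinds.*

- *A thin cylinder is a graph $y=\theta(x)$ over a base in $\mathbb R^n$.*
- *A fat cylinder lies strictly between two continuous, possibly infinite, graphs over its base. On it there is a tame $\theta$ with $y\ne\theta(x)$ such that each given function has the form*
$$\psi_0\,U(\psi_1,\dots,\psi_j),\qquad\psi_i=a_i(x)|y-\theta(x)|^{r_i}.$$
*Here the $a_i$ are tame, the $r_i$ are rational, and $\psi_1,\dots,\psi_j$ are bounded. The function $U$ is analytic and nowhere zero on the closure of their joint range.*

**Lemma 1 (Lifting).** *Given a frame on a tame set $S\subset\mathbb R^n\times\mathbb R^k$, there is a frame on the projection of $S$ to $\mathbb R^n$ with the following property. For every $(x,y)\in S$, every Euler vector $v$ at $x$ extends to an Euler vector $(v,v')$ at $(x,y)$. The new constant depends only on the frames and the old constant.*

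*Proof.* By iteration we may assume $k=1$. Prepare the functions, refining the strata. Put into the new frame all the functions $\theta$ and $a_i$, and for thin cylinders the functions $\varphi(x,\theta(x))$. Extend each by zero outside its base, and choose strata compatible with the bases.

Let $\Sigma$ be the stratum of $x$. The part of the cylinder of $(x,y)$ above $\Sigma$ is a $C^1$ manifold inside the stratum of $(x,y)$. If the cylinder is thin, $v'=d\theta(x)v$ works.

If it is fat, that part is open in $\Sigma\times\mathbb R$, and we take
$$v'=d\theta(x)v+h(y-\theta(x)).$$
Along $(v,v')$, the relation $d\psi=h(\psi)+O(|\psi|)$ then holds for $y-\theta$ and for each $a_i$. Where $\psi\neq0$ it reads $d\log|\psi|=-\log|\psi|+O(1)$, so it passes to products and rational powers. It therefore holds for each $\psi_i$. This includes the case $a_i(x)=0$, where $d\psi_i=0$.

For $i\ge1$, boundedness of $\psi_i$ gives $d\psi_i=O(1)$. Hence $\log|U|$ and $d\log|U|$ are both $O(1)$, and the relation holds for $\psi_0U$. ∎

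### A.2 Removing One Sheet

Let $K$ be compact and tame, of dimension $k\ge1$. A *sheet* of $K$ is a relatively open subset of the following form: after a permutation of coordinates, it is the graph of a tame $C^2$ map with bounded derivative over an open subset of $\mathbb R^k$.

Up to a set of smaller dimension, $K$ is a finite disjoint union of sheets. To see this, partition $K$ into $C^2$ manifolds, and subdivide those of dimension $k$ according to the largest Plücker coordinate of the tangent space. Cell decomposition, with the corresponding $k$ coordinates first, gives graphs whose partial derivatives are at most one in absolute value. Finally, remove from each graph the closure of its complement in $K$.

The *complexity* of $K$ is the pair $(k,j)$, where $j$ is the least number of sheets in such a union. For finite $K$ it is $(0,|K|)$. We order these pairs lexicographically.

**Lemma 2 (Peeling).** *Let $K$ be a compact tame set with a frame and more than one point. Then $K$ is the disjoint union of a non-empty compact tame set $K'$ of smaller complexity and a non-empty tame $C^2$ manifold $Y$. Write $\rho=\operatorname{dist}(\cdot,K')$, and let $P_y$ be the orthogonal projector onto $T_yY$. There is $c\in(0,1/2)$ such that for all $y\in Y$:*

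*(a) near $y$, $Y$ coincides with the stratum of $y$, and tangent vectors of norm $O(\rho(y))$ are neutral;*

*(b) the nearest-point map $\pi$ onto $Y$ is single-valued and $C^1$ on the open ball $\mathbb B(y,c\rho(y))$, where*
$$D\pi(x)=P_y+O\big(\|x-y\|/\rho(y)\big).$$

*Proof.* If $K$ is finite, let $Y$ be one point. Otherwise take a sheet from a minimal union, the graph of $\Gamma$ over a bounded open set $O\subset\mathbb R^k$. Consider the functions $\varphi(x,\Gamma(x))$ and the entries of $D\Gamma$.

Prepare these functions in each variable $x_i$ in turn. On a fat cylinder, each such function $\psi$ satisfies $|\partial_i\psi|\le C|\psi|/|x_i-\theta|$. Choose a closed tame set $Z$ of dimension less than $k$ that contains $\partial O$, the boundaries of the cylinders, the graphs of the functions $\theta$, and the projections of all strata of dimension less than $k$. Then
$$\|\nabla\psi(x)\|\le C|\psi(x)|/\operatorname{dist}(x,Z)\qquad\text{on }O\setminus Z .$$

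Let $Y$ be the graph over $O\setminus Z$, and let $K'=K\setminus Y$. This set is compact and has smaller complexity.

For $y=(x,\Gamma(x))\in Y$, consider the graph over the segment from $x$ to a nearest point of $Z$. It has length $O(\operatorname{dist}(x,Z))$ and ends in $K'$. So $K'$ is non-empty and $\rho(y)\le C\operatorname{dist}(x,Z)$, which gives (a).

It also follows that, over a ball about $x$ of radius proportional to $\rho(y)$, the set $Y$ is a single graph with $\|D\Gamma\|\le C$ and $\|D^2\Gamma\|\le C/\rho(y)$. After rescaling by $\rho(y)$, the tubular neighbourhood theorem shows that $\pi$ is single-valued and $C^1$ on $\mathbb B(y,c\rho(y))$ for a uniform $c$. There $D\pi(x)=(I-S)^{-1}P_{\pi(x)}$, where $S$ is the shape operator in the direction $x-\pi(x)$. Both $S$ and $P_{\pi(x)}-P_y$ are $O(\|x-y\|/\rho(y))$, which gives (b). ∎

## Appendix B Proof of Theorem 4

We prove a stronger statement by induction.

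**Proposition 2.** *For every non-empty compact tame set $K\subset\mathbb R^d$ with a frame, there is $V\in C^1(\mathbb R^d)$ with the following properties.*

**(P1)** *For all $x\in\mathbb R^d$ and $y\in K$, there is an Euler vector $v$ at $y$ with*
$$\nabla V(x)=v+h(x-y)+O(\|x-y\|).$$

**(P2)** *There are symmetric matrices $H(x,r)\preceq\log(1/r)I$, defined for all positive $r\ge\operatorname{dist}(x,K)$, such that for $u\ne0$*
$$\nabla V(x+u)-\nabla V(x)=H\big(x,\max\{\|u\|,\operatorname{dist}(x,K)\}\big)u+O(\|u\|).$$

*Proof.* Put $\Phi(a)=\frac12\|a\|^2\log(1/\|a\|)+\frac14\|a\|^2$, so that $\nabla\Phi=h$. If $K=\{y\}$, take $V(x)=\Phi(x-y)$. Then (P1) holds with $v=0$, and (P2) holds with $H(x,r)=\log(1/r)I$ by (12).

Otherwise, use induction on the complexity. Write $K=K'\cup Y$ as in Lemma 2, and put $P^\perp=I-P$.

**Step 1: transfer from $K'$ to $Y$.** Apply Lemma 1 to the set of pairs $(p,y)\in K'\times Y$. As functions take the $\varphi(y)$, the entries of $P_y^\perp$, and the coordinates of $y-p$. Merge the resulting frame on $K'$ with the restriction of the given frame. Let $W$ and $H_W$ be given by the induction hypothesis for this frame on $K'$.

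Fix $y\in Y$, write $\rho=\rho(y)$, and let $p\in K'$ be nearest to $y$. An Euler vector $v'$ at $p$ extends to an Euler vector $(v',v)$ at $(p,y)$. By the choice of functions, $v$ is Euler at $y$, and
$$v=v'+h(y-p)+O(\rho),\qquad\partial_vP^\perp=O(1).$$
Apply this to the vector $v'$ that (P1) provides for $W$ at the pair $x,p$. Near-additivity of $h$ gives, for every $x$,
$$\nabla W(x)=v+h(x-y)+O(\|x-y\|+\rho). \tag{13}$$

Let $v_0$ be the vector $v$ for $x=y$. For a unit vector $e$, let $v_e$ be the one for $x=y+\rho e$. Subtract these two instances of (13) and use (P2) for $W$. With $H_y=H_W(y,\rho)$, we obtain
$$\big(H_y-\log(1/\rho)I\big)e=(v_e-v_0)/\rho+O(1). \tag{14}$$

**Step 2: make the gradient tangent to $Y$.** Define $n(y)=P_y^\perp\nabla W(y)$ on $Y$, and $n=0$ on $K'$. By (13), $\|n\|\le C\rho$.

We claim that $n$ is $C$-Lipschitz along $C^1$ curves in $Y$. Write
$$n(y')-n(y)=P_y^\perp\big(\nabla W(y')-\nabla W(y)\big)+(P_{y'}^\perp-P_y^\perp)\nabla W(y').$$
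Divide by $\|y'-y\|$ and let $y'\to y$ in a unit tangent direction $e$. By (P2), the first term is $P_y^\perp H_ye+O(1)$. This is $O(1)$ by (14), because $e$, $v_e$ and $v_0$ are tangent.

The second term tends to $(\partial_eP^\perp)\nabla W(y)$. Lemma 2(b) gives $\|\partial_eP^\perp\|\le C/\rho$, and $\nabla W(y)=v_0+O(\rho)$. So this limit equals
$$(\partial_eP^\perp)v_0+O(1)=(\partial_{v_0}P^\perp)e+O(1)=O(1),$$
where we used the symmetry of the second fundamental form. The difference quotients of $n$ thus have uniformly bounded upper limits, which proves the claim.

Consequently, for all $a,b\in K$,
$$\|n(a)-n(b)\|\le C\|a-b\|,\qquad|\langle n(a),b-a\rangle|\le C\|a-b\|^2 .$$
If $\|a-b\|\ge c\rho(a)$, both bounds follow from $\|n\|\le C\rho$. Otherwise $a,b\in Y$, and the image under $\pi$ of the segment $[a,b]$ has length $O(\|a-b\|)$. This gives the first bound. Integrating $D\pi$ along the segment gives $P_a^\perp(b-a)=O(\|b-a\|^2/\rho(a))$, and hence the second.

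These two bounds are the hypotheses of Whitney's $C^{1,1}$ extension theorem for the values $0$ and gradients $n$ (Stein, 1970, Chapter VI). It yields a function $R$ on $\mathbb R^d$ with Lipschitz gradient and $\nabla R=n$ on $K$. In particular $\|\nabla R\|\le C\rho$ everywhere.

**Step 3: add curvature normal to $Y$.** Let $\sigma$ be a regularised distance to $K'$ (Stein, 1970, Chapter VI). It is smooth off $K'$, comparable to $\rho$, and satisfies $\|\nabla\sigma\|+\rho\|\nabla^2\sigma\|\le C$. Scale it so that $\sigma\le c\rho/4$. Let $\chi$ be a smooth function equal to $1$ near $0$ and to $0$ on $[1,\infty)$.

On the union $\mathcal U$ of the balls $\mathbb B(y,c\rho(y))$, $y\in Y$, put $\nu(x)=x-\pi(x)$ and
$$B=\chi(\|\nu\|^2/\sigma^2)\,\sigma^2\Phi(\nu/\sigma).$$
Set $B=0$ elsewhere. Every $x\notin K'$ with $\operatorname{dist}(x,Y)\le c\rho(x)/2$ lies in $\mathcal U$. So $B$ vanishes near every point outside $\mathcal U\cup K'$.

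On $\mathbb B(y,c\rho(y))$ we can write
$$B=\Phi(\nu)+\tfrac12\|\nu\|^2\log\rho(y)+\Big[\tfrac12\|\nu\|^2\log\frac\sigma{\rho(y)}+\sigma^2\Psi\Big(\frac{\|\nu\|^2}{\sigma^2}\Big)\Big],$$
where $\Psi$ is smooth and vanishes near $0$. On this ball $\nabla\frac12\|\nu\|^2=\nu$ and $D\nu=O(1)$, while $\sigma$ is comparable to $\rho(y)$ and $\|\nu\|=O(\sigma)$. Therefore
$$\nabla B=h(\nu)+\nu\log\rho(y)+E, \tag{15}$$
where $E$, the gradient of the bracket, is $C$-Lipschitz and vanishes on $Y$. It follows that $\nabla B=0$ on $Y$, $|B|\le C\rho^2$ and $\|\nabla B\|\le C\rho$. Hence $B\in C^1(\mathbb R^d)$.

Let $\delta=\|u\|>0$ and $r=\max\{\delta,\operatorname{dist}(x,K)\}$. We claim that
$$\nabla B(x+u)-\nabla B(x)=J(x,r)u+O(\delta),\qquad
J(x,r)=\begin{cases}\log(\rho(x)/r)\,P^\perp_{\pi(x)}&\text{if }r\le c\rho(x)/4,\\0&\text{otherwise.}\end{cases} \tag{16}$$

In the first case, $x$ and $x+u$ lie in the ball about $y=\pi(x)$. Lemma 2(b) gives
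$$\nu(x+u)-\nu(x)=P_y^\perp u+O(\delta r/\rho(x)).$$
By (12) and (15), the increment of $\nabla B$ is this vector times $\log(\rho(x)/r)$, plus $O(\delta)$. Since $(r/\rho)\log(\rho/r)$ is bounded, (16) follows.

In the second case, if $\delta\ge c\rho(x)/8$, use $\|\nabla B\|\le C\rho$. If $\delta<c\rho(x)/8$, the segment from $x$ to $x+u$ stays at distance at least $c\rho(x)/8$ from $K$. There $\nabla^2B=O(1)$ by (15). This proves (16).

**Step 4: verification.** Set
$$V=W-R+B,\qquad H(x,r)=H_W(x,\max\{r,\rho(x)\})+J(x,r).$$
Then $H(x,r)\preceq\log(1/r)I$, and (P2) follows from (16).

For (P1), note that $\nabla V(x)=\nabla W(x)+O(\rho(x))$ and $\rho(x)\le\rho(y)+\|x-y\|$. The case $y\in K'$ therefore follows from the induction hypothesis. The case $y\in Y$ with $\|x-y\|>c\rho(y)/4$ follows from (13).

Now let $y\in Y$ and $\rho=\rho(y)$. The vector $\nabla V(y)=P_y\nabla W(y)$ differs from $v_0$ by a tangent vector of norm $O(\rho)$. It is Euler by Lemma 2(a), which settles $x=y$.

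Finally, let $x=y+\delta e$ with $\|e\|=1$ and $0<\delta\le c\rho/4$. By (P2) and (14),
$$\nabla V(x)-h(\delta e)=\nabla V(y)+\frac\delta\rho(v_e-v_0)-\delta\log(\rho/\delta)P_ye+O(\delta).$$
The first term on the right is Euler and the second is neutral. The third is tangent with norm at most $\rho$, so it is also neutral. Their sum is Euler, which proves (P1). ∎

*Proof of Theorem 4.* Choose a frame on $K$ that contains the losses, refines the partitions in (2), and has $\{w_\star\}$ as a stratum. Pairing (P1) with $g$ and using (2) gives (8). Integrating (P2) from $x$ to $x+s$ gives (9). The only tangent vector at $w_\star$ is zero, so (P1) at $y=w_\star$ gives (10). ∎

## Appendix C Local Results

Apply Theorem 4 on the unit ball about $w_\star$, to the losses together with $\operatorname{dist}(\cdot,\Omega)$. Let $G\ge1$ bound their subgradients and Lipschitz constants there. Normalise $V(w_\star)=0$. With $D=\|w-w_\star\|$, (10) gives
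$$\|\nabla V(w)\|\le D\big(\log(1/D)+C\big),\qquad V(w)=\tfrac12D^2\big(\log(1/D)+O(1)\big) \tag{17}$$
for $D\le1$.

**Lemma 3 (One Step).** *Let $D>0$ be sufficiently small. Suppose that a bundle built at $w$ passes the guard and has all $\|u_n\|\le2D$. Then, for every $\eta$,*
$$\|s\|\le2D,\qquad V(w+s)\le V(w)-\big(\log(1/D)-C\big)\Delta .$$

*Proof.* If $q=0$, then $s=0$ and $\Delta=0$. Otherwise, let $\tau>0$ be the largest of the numbers $f_n$ and $\|u_n\|$ over the active cuts, and put $L=\log(1/\tau)$. Since $\tau\le3GD$, we have $L\ge\log(1/D)-C$.

Active cuts satisfy $f_n=m+\langle g_n,u_n-s\rangle$, so (6) gives $\tau\le m+C\sqrt\Delta$. Let $\Lambda$ be the left side of (5). Both $\Lambda$ and $\|s\|$ are at most $\min\{\eta G,C\sqrt\Delta\}$. Hence
$$\tau(\Lambda+\|s\|)\le2G\eta m+C\Delta\le C\Delta . \tag{18}$$

Apply (8) to an active cut, with $x=w$ and $y=w+u_n$. We have $h(f_n)\ge Lf_n$. If $u_n\neq0$, we also have $h(u_n)=Lu_n+O(\tau)$ and $f_n\le b_n+\tau\|g_n\|$. Therefore
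$$\langle g_n,\nabla V(w)\rangle\ge(L-C)b_n-C'\tau\|g_n\|\,\mathbf 1[u_n\ne0],$$
with the same constants for every $n$. Multiply by $\lambda_n$, sum, and use (4) and (18):
$$-\langle\nabla V(w),s\rangle\ge(L-C)q . \tag{19}$$
In particular $s\ne0$. Since $q\ge\|s\|^2$, (17) and (19) give $\|s\|\le\|\nabla V(w)\|/(L-C)\le2D$.

Next, $\|s\|^2\log(1/\|s\|)\le L\|s\|^2+\tau\|s\|$. Substituting this and (19) into (9), and using (18) and (4), we get
$$V(w+s)-V(w)\le-L\big(q-\tfrac12\|s\|^2\big)+Cq\le-(L-2C)\Delta. \qquad ∎$$

### C.1 Proof of Theorem 1

**The inequality.** Write $D_t=\|w_t-w_\star\|$. A run that reaches $w_\star$ stays there with $\Delta=0$, so we may assume $D_t>0$.

By induction along the construction of a bundle, Lemma 3 applies to every accepted step. All trial points that are used thus lie within $2D_t$ of $w_t$.

The projection is also a step of this kind. If $x\notin\Omega$ and $p\in\Pi_\Omega(x)$, then $(x-p)/\|x-p\|$ is a Clarke subgradient of $\operatorname{dist}(\cdot,\Omega)$ at $x$. The one-cut step with this subgradient and large $\eta$ is $p-x$. So the projection does not increase $V$.

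Put $L_0=\log(1/D_0)$, and suppose that $D_t\le2D_0$ for all $t<T$. Then all cuts so far were taken within $6D_0$ of $w_\star$, and $D_T\le12D_0$. Summing Lemma 3 and using (17) at both ends gives
$$(L_0-C)\Big(\tfrac12D_T^2+\sum_{t<T}\Delta_t\Big)\le\tfrac12(L_0+C)D_0^2 .$$
For $L_0\ge3C/\gamma$ this is (7). It implies $D_T\le2D_0$, which closes the induction.

**Convergence.** By (7), $\Delta_t\to0$. Suppose that $\inf_t\eta_t>0$. By (6), every cut kept at time $t$ satisfies
$$\ell_{z_n}(w_t)\le f_n+G\|u_n\|\le m+G\|s\|+2G\|u_n\|\longrightarrow0 .$$
Let $\bar w$ be a cluster point, and let $I$ be the set of losses that vanish at $\bar w$. The other losses are bounded away from zero near $\bar w$. So for large $t$, whenever $w_t$ is near $\bar w$, all kept cuts come from $I$.

Apply (7) with $\gamma=1$ to the family $I$ and the point $\bar w$. Start from a late time $t_0$ at which $w_{t_0}$ is close to $\bar w$. By induction on $t$, all later kept cuts come from $I$, and $\|w_t-\bar w\|\le2\|w_{t_0}-\bar w\|$. The right side can be made arbitrarily small, so $w_t\to\bar w$. The cut of step 1 is always kept, so losses outside $I$ are drawn there only finitely often. ∎

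### C.2 Proof of Corollary 1

By (6) and (7), $\sum_t\min\{\eta\ell_t,\ell_t^2/\|g_t\|^2\}\le A$.

For part 1, split the indices according to which term is smaller. The first group contributes at most $A/\eta$ to $\sum_{t<T}\ell_t$. The second contributes at most $G\sqrt{AT}$ by the Cauchy–Schwarz inequality.

For part 2, each minimum is at least $\ell_t/\kappa$.

For part 3, take $D_0\le r/2$, so that part 2 can be applied from any time $T$. With $R_T=\sum_{t\ge T}\mathbb Ef(w_t)$, it gives
$$R_T\le(1+\gamma)\kappa\,\mathbb ED_T^2\le\frac{2(1+\gamma)\kappa}\mu\,(R_T-R_{T+1}).$$
Iterate, using $R_0\le\kappa A$ and $\mathbb Ef(w_T)\le R_T$. ∎

## Appendix D Proof of Theorem 2

Let $Q$ be the linear reflection that exchanges $(1,1)/\sqrt2$ and $(-1,0)$. Define
$$F(x,y)=y+|x|^{3/2}-7|y|^{3/2},\qquad\ell_0=\max\{0,F,-y,-2x\},\qquad\ell=\min\{\ell_0,\ell_0\circ Q\}.$$
The loss $\ell$ is locally Lipschitz, semialgebraic and invariant under $Q$. Near the origin, $\ell_0=0$ forces $x,y\ge0$ and $F\le0$, hence $x=y=0$. So the origin is an isolated zero.

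Fix $\eta$, and let $w=(a,a)$ with $a>0$ small. Near $w$ we have $\ell=F$, because $\ell_0(Qw)\ge2\sqrt2\,a$. The first cut has
$$f_1=a-6a^{3/2},\qquad g_1=\big(\tfrac32\sqrt a,\ 1-\tfrac{21}2\sqrt a\big),$$
and it vanishes at $w^+=(-2a,0)$.

Since $f_1/\|g_1\|^2<\eta$, the trial point is the projection of $w$ onto the zero line of this cut. Its coordinates are $(1+o(1))a$ and $-(\frac92+o(1))a^{3/2}$. At this point $F<0$, and $\ell_0\circ Q$ has order $a$. So $\ell=-y$ nearby. The second cut is therefore $-y$, with $g_2=(0,-1)$, and it also vanishes at $w^+$.

Finally,
$$w-w^+=(3a,a)=2\sqrt a\,g_1+(2\sqrt a-22a)\,g_2 .$$
For small $a$ both multipliers are positive and their sum is below $\eta$. These are the optimality conditions of (3) with $m=0$. The next iterate is thus $w^+=Q(\sqrt2a,\sqrt2a)$. By symmetry, the argument repeats until $a$ exceeds a threshold that depends only on $\eta$. ∎

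## Appendix E Proof of Theorem 3

Suppose first that some cluster point interpolates. Theorem 1 then applies from some time on, so $\sum_t\min\{\eta_t\ell_t,\ell_t^2/G^2\}<\infty$. The $\ell_t$ are bounded, and $\eta_t\ge\eta/(1+\sum_{i\le t}\ell_i^2)$. Hence
$$\sum_t\frac{\ell_t^2}{1+\sum_{i\le t}\ell_i^2}<\infty .$$
By the Abel–Dini theorem, $\sum_t\ell_t^2<\infty$. Thus $\inf_t\eta_t>0$, and Theorem 1 gives the first alternative.

Otherwise $f(w_t)$ is eventually bounded away from zero. An ALI-G step has length at most $\sqrt{\eta\ell_t}$. If all the $\ell_t$ of an epoch were small, $f$ would therefore be small at its start. So $S_{k+1}-S_k$ is eventually bounded above and below by positive constants, and the rate $\alpha_k=\eta/(1+S_k)$ has order $1/k$.

We use the following case of Davis et al. (2020, Theorem 3.2), whose descent and Sard hypotheses hold here by Bolte and Pauwels (2021). Let $x_{k+1}=x_k-\alpha_ky_k$, with $x_k$ and $y_k$ bounded, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Suppose that $\operatorname{dist}(y_k,\sum_z\partial\ell_z(\bar x))\to0$ along every subsequence on which $x_k\to\bar x$. Then every cluster point is stationary.

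Let $x_k$ be the first iterate of epoch $k$. Then $y_k=\sum_z\theta_zg_z$, where $\theta_z\in[0,1]$ and $g_z$ is a subgradient of $\ell_z$ at a point within $O(\alpha_k)$ of $x_k$. Consider a subsequence with $x_k\to\bar x$. If $\ell_z(\bar x)>0$, then eventually $\theta_z=1$. If $\ell_z(\bar x)=0$, then the convex set $\partial\ell_z(\bar x)$ contains zero. In both cases upper semicontinuity gives $\operatorname{dist}(\theta_zg_z,\partial\ell_z(\bar x))\to0$.

The cited result applies. The sequences $w_t$ and $x_k$ have the same cluster points, so the second alternative holds. ∎
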